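# Safe Online Bid Optimization at the Optimal Speed: Return on Investment Constraints and the Gittins Index

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who must meet a Return On Investment (ROI) target every day can test new ads only with the surplus earned by the ads already running. We determine how fast such an advertiser can learn. Consider $N$ unknown subcampaigns that lose money when launched blindly but are profitable when selected well, and an initial surplus $s$. Let $r$ be the discount rate at which the Gittins index of an untested subcampaign equals the ROI target. We prove that safely bringing the campaign to scale takes $\ln(N/s)/r$ days, up to an additive constant, on every such instance. The lower bound holds even for policies that know all response curves up to their labels. The upper bound is attained by a polynomial-time algorithm that needs no prior, no smoothness and no tolerance. We also obtain the leading term of the tradeoff between regret and safety: allowing $\eta\le1$ expected violations multiplies this price by exactly $1-\eta$. Finally, we show that relaxing the ROI constraint raises the growth rate even when the constraint is inactive at the optimum, while relaxing the budget does not.

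## 1 Introduction

An advertising campaign can contain thousands of subcampaigns, whose revenues and costs are discovered only by bidding on them. Its owner typically demands that the campaign respect a budget and an ROI target on every day, including the first ones, when almost nothing is known.

Castiglioni et al. [4] formalized this problem and proved that regret and the number of violations cannot both be sublinear in the horizon. Their safe algorithm has linear regret. Their no-regret variant of it needs a budget tolerance proportional to the number of subcampaigns, and they point out that this makes it unsuitable for large campaigns. They also observe experimentally that an ROI tolerance accelerates learning even when only the budget constraint is active, and they ask how relaxing a constraint translates into revenue.

These issues lead to one question: *what does daily safety cost in a large campaign?* Under an ROI constraint, exploration has to finance itself. Each test consumes surplus today, and a successful test pays for more tests tomorrow. We show that this turns the undiscounted learning problem into a discounted one, whose interest rate is determined by the instance.

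**Original Contributions.** Let $r$ be this rate, let $L=\ln(N/s)/r$, and let $G^*$ be the optimal daily revenue.

- We prove a speed limit. While it remains safe, any policy tries only $O(se^{rt})$ subcampaigns in $t$ days, in expectation (Theorem 1).
- We give an algorithm, SFE, that with high probability never violates a constraint and reaches scale in $L+O(1)$ days without knowing $r$. Its regret is at most $G^*L+\tilde O(N\sqrt T+T)$ (Theorem 2).
- We show that one violation reduces $L$ days to $O(1)$ days (Theorem 3). With $\eta\le1$ expected violations, the optimal regret is therefore $(1-\eta)G^*\min\{T,L\}\pm\tilde O(N\sqrt T+T)$ (Corollary 1).
- We compute the effect of ROI and budget tolerances on $L$ (Corollary 2).

Some term linear in $T$ is unavoidable in general [4]. Ours does not grow with $N$, whereas $G^*$ is of order $N$.

## 2 Related Works

Much of the autobidding literature enforces ROI constraints over the whole horizon [5, 7], which permits heavy early losses. For per-round constraints, Pacchiano et al. [13] and Hutchinson et al. [10] obtain $\sqrt T$ regret with constraints in expectation and with star-convex action sets, respectively. Their bounds are multiplied by the inverse of the initial safety margin, which corresponds to $N/s$ here. Our dependence on $N/s$ is additive and logarithmic, with an exact coefficient. The last stage of our algorithm adapts the optimistic–pessimistic method of [13].

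The idea that exploitation can pay for exploration appears in conservative bandits [19] and in Bayesian safety [1]. Sellke and Slivkins [15] use it to increase exploration probabilities exponentially. Zuo and Stradi [20] search safely for a better baseline in constrained Markov decision processes, and Li et al. [12] size the stages of a product release under a risk budget. To our knowledge, none of these works identifies an instance-optimal growth rate for safe exploration across many unknown units.

For known, repeatable investment projects without borrowing, the relation between growth rates and internal rates of return is classical [3, 6, 16]. That theory inspired our definition of $r$. Tannira and Bettencourt [17] compute a rate of return for exploring one arm whose type is revealed by a single pull, and relate it to the Gittins index [8]. In our setting the project is itself a learning rule, its cash flows are unknown, and it must be found while the constraint is in force. We also borrow the decoupling of arms through prices [18] and the relabeling benchmark of compound decision theory [14].

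## 3 Optimization Problem

There are $N$ subcampaigns and a set $X$ of $Q\ge2$ bids, one of which is $0$. Bid $x$ on subcampaign $j$ has expected revenue $w_j(x)\in[0,1]$ and expected cost $c_j(x)\in[0,1]$, with $w_j(0)=c_j(0)=0$. These functions are otherwise arbitrary. We choose the unit of cost so that the ROI target $\lambda$ lies in $(0,1]$. The *surplus* of a bid is
$$g_j(x)=w_j(x)-\lambda c_j(x)\in[-1,1].$$

Safe learning needs a safe starting point. We assume that some established ads run every day, with known revenue $w_0$ and cost $c_0$. Their surplus $s=w_0-\lambda c_0$ satisfies $1\le s\le N$, so it may cover as little as one test per day. With daily budget $\beta$ and $B=\beta-c_0$, the problem of [4] reads
$$\max_{x\in X^N}\ \sum_j w_j(x_j)\qquad\text{s.t.}\qquad s+\sum_jg_j(x_j)\ge0,\qquad\sum_jc_j(x_j)\le B. \tag{1}$$
Its value is $G^*$. We fix a known parameter $\rho\in(0,1)$ and assume throughout that $B\ge\rho N$.

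**Definition 1 (Viable and regular instances).** An instance is *viable* if $\frac1N\sum_j\max_xg_j(x)\ge\rho$. It is *regular* if, in addition, $\frac1N\sum_jg_j(x)\le-\rho$ for every $x\ne0$.

On a viable instance, the best $\lfloor\rho N\rfloor$ subcampaigns show that $G^*\ge\rho\lfloor\rho N\rfloor$. Regularity says that blind bidding loses money. This is the hard case, since a bid that is clearly profitable on average can be tested on a small sample and then deployed at once.

## 4 Online Learning Problem Formulation

On each day $t\le T$, where $T\ge2$, a policy chooses bids $x_{j,t}$. For each nonzero bid it observes the revenue and the cost, with independent Gaussian noises of known variances $\sigma_w^2,\sigma_c^2>0$. We write $\tilde g$ for the observed surplus, which is $0$ at bid $0$, and we set $\sigma^2=\sigma_w^2+\sigma_c^2$.

**Definition 2 (Pseudo-regret and safety [4]).** The *loss* on day $t$ is $G^*-\sum_jw_j(x_{j,t})$. The pseudo-regret $R_T$ is the expected total loss. A policy is *$\eta$-safe* if the expected number of days on which it violates a constraint of (1) is at most $\eta$.

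The letter $C$ denotes a quantity, which may change between occurrences, bounded by a fixed polynomial in $Q,1/\rho,\sigma,1/\sigma_w,1/\sigma_c$. When a confidence level $\delta\in(0,1/2]$ is present, the polynomial may also involve $\ln(1/\delta)$. It never depends on $N$, $s$, $T$ or the response curves.

A *rule* $\pi$ manages one subcampaign. It starts with a nonzero bid at age $0$. It then chooses bids, possibly at random, from that subcampaign's own observations. Let $m_a(\pi)$ be its expected surplus at age $a$ on a uniformly random subcampaign, and define
$$f(z)=\sup_\pi\sum_{a\ge0}z^am_a(\pi),\qquad \Lambda(z)=\sup_\pi\frac{\mathbb E\sum_az^aw(x_a)}{\mathbb E\sum_az^ac(x_a)},\qquad z\in(0,1).$$
The best discounted ROI, $\Lambda(z)$, is the Gittins index of an untested subcampaign, with spending in the role of time. Set
$$h=\lceil512\sigma^2\ln(2Q)/\rho^2\rceil,\qquad\bar\gamma=1-\rho/(8Qh).$$

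**Lemma 1 (Break-even discount).** *On a regular instance, $f$ has a unique zero $\gamma$, which is also the unique solution of $\Lambda(\gamma)=\lambda$. Moreover, $\gamma\in[\rho/2,\bar\gamma]$, $f(z)$ has the sign of $z-\gamma$, and $|f(z)|\ge\rho|z-\gamma|$.*

The two central quantities are
$$r=\ln(1/\gamma),\qquad L=\frac{\ln(N/s)}{r}.$$

Let $M_t$ be the number of subcampaigns *opened*, that is, given a nonzero bid, by day $t$. Let $P_t=\sum_jg_j(x_{j,t})$. A run is *solvent through $t$* if $\sum_{u\le t'}(s+P_u)\ge0$ for all $t'\le t$. This is weaker than the daily ROI constraint, because it allows surplus to be saved.

**Theorem 1 (Speed limit).** *Relabel the subcampaigns of a regular instance uniformly at random. Every policy, including one designed for this instance, satisfies*
$$\mathbb E\big[M_t\,\mathbf 1\{\text{solvent through }t\}\big]\le Cse^{rt}\qquad\text{for all }t.$$
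*If the policy is $\eta$-safe on every relabeling and $\eta\le1$, its average pseudo-regret is at least*
$$(1-\eta)G^*\min\{T,L\}-CN.$$

The relabeling expresses that the policy does not know in advance which subcampaign is which. All proofs are in Appendix A.

## 5 Proposed Methods

Suppose that a cohort of size proportional to $\gamma^{-t}$ starts following a rule $\pi$ on each day $t$. In steady state, the total surplus on day $t$ is proportional to $\gamma^{-t}\sum_a\gamma^am_a(\pi)$. For the best rule this is zero: the older cohorts exactly pay for the new one.

The difficulty is that the rule and the rate are unknown, and the optimal schedule leaves no margin for error. The algorithm must replace its rule repeatedly while losing only a constant number of days in total.

Our algorithm, Self-Financing Exploration (SFE), maintains a *reserve*: a set of subcampaigns with fixed bids, played every day. A *certificate* $S$ is *valid* if $s$ plus the surplus of the reserve is at least $S$. Subcampaigns with no other assignment receive bid $0$.

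The parameters $J_0$, $t_0=2^{k_0}$ and $1/\kappa$ are at most $C$ and are fixed in Appendix A.2. We assume $N\ge C$, since otherwise bidding $0$ everywhere has regret at most $CT$.

**Algorithm 1: SFE**

1. Shuffle the subcampaigns and form three pools of size $\lfloor N/3\rfloor$. Start with an empty reserve and $S=s$.
2. While $S<\min\{s(5/\rho)^{2t_0},\,\kappa N\}$, perform a doubling step.
3. If $S<\kappa N$, run the growth phase.
4. While $S<\kappa N$, perform a doubling step.
5. Run the optimization subroutine until day $T$.

We call Lines 2–4 the *ramp-up*.

### 5.1 Doubling Step

To *screen* subcampaign $j$, play each nonzero bid $h$ times. Let $\hat g_j$ be the empirical surplus, with $\hat g_j(0)=0$, and let $\hat x_j$ maximize it.

A doubling step screens the next $M=\lceil J_0S\rceil$ members of the first pool, $\lfloor S\rfloor$ at a time. If $\sum_j\hat g_j(\hat x_j)\ge5\rho M/8$, these subcampaigns become the reserve with bids $\hat x_j$, and $S$ becomes $\rho M/2$. Otherwise the algorithm *halts* and bids $0$ from then on.

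**Lemma 2 (Doubling).** *With probability at least $1-\delta/8$, every step that starts from a valid certificate respects the ROI constraint and lasts at most $C$ days. It either halts or yields a valid certificate at least twice as large. On a viable instance it does not halt.*

### 5.2 Estimation Phase

At scale $k$, let $\varepsilon=4^{-k}$ and let $H_k$ be the least integer with $\bar\gamma^{H_k}\le\varepsilon$. Partition $\mathbb R$ into *cells*: intervals of length $\varepsilon$ covering $[-1/\varepsilon,1/\varepsilon]$, and two tails.

A *tree rule* is a deterministic rule that sees only the cells of its observations and bids $0$ from age $H_k$ on. A *node* of depth $a<H_k$ is a sequence $\nu=(x_0,o_0,\dots,x_{a-1},o_{a-1},x_a)$ of bids and rounded observations. Let $\mathcal T$ be the set of nodes.

We take
$$n_k=\big\lceil 2^{k+3}Q^{2H_k}(1+\sigma^2)|\mathcal T|^3/(\delta\varepsilon^2)\big\rceil$$
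fresh *scouts* from the second pool. Each plays independent uniform bids for $H_k$ days. Note that $H_k\le Ck$ and $n_k\le e^{Ck^2}$. For a node of depth $a$, set
$$\hat q(\nu)=\frac{Q^{a+1}}{n_k}\sum_{\text{scouts}}\mathbf 1\{\text{the scout's history begins with }\nu\}\,\tilde g_a .$$

Let $\hat m_a(\pi)$ be the sum of $\hat q$ over the nodes of depth $a$ consistent with $\pi$. Let $\hat f(z)$ be the maximum of $\sum_az^a\hat m_a(\pi)$ over tree rules. The phase returns:

- a minimizer $\gamma_k$ of $|\hat f|$ over an $\varepsilon$-grid of $[\rho/2,\bar\gamma]$;
- a tree rule $\pi_k$ attaining $\hat f(\gamma_k)$, and its profile $\hat m_{k,a}=\hat m_a(\pi_k)$.

**Lemma 3 (Estimation).** *With probability at least $1-\delta/8$, the following hold at all scales.*

*(a) On every instance, $\sum_a|\hat m_{k,a}-m_a(\pi_k)|\le4^{-k}$.*

*(b) On a regular instance,*
$$|\gamma_k-\gamma|\le C4^{-k},\qquad\Big|\sum_a\gamma_k^a\hat m_{k,a}\Big|\le C4^{-k},\qquad\sum_aa\gamma_k^a\hat m_{k,a}\ge\rho-C4^{-k}.$$

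### 5.3 Growth Phase

This phase has its own clock $t$, which starts at $t_0/4+1$. For each $k\ge k_0$, the scouts of scale $k$ start on day $2^{k-2}+1$ and finish by day $2^{k-1}$.

Successive rules are blended by smooth weights. Let $\chi(u)=1-3u^2+2|u|^3$ on $[-1,1]$ and $\chi=0$ elsewhere. Put $\chi_k(t)=\chi(\log_2t-k)$, so that $\sum_{k\ge k_0}\chi_k(t)=1$ for $t\ge t_0$.

Let $\bar D=2/(1-\bar\gamma)^2$ and $\alpha=\rho/(4\bar D)$. Let $D_k$ be $\sum_aa\gamma_k^a\hat m_{k,a}$, clipped to $[\rho/2,\bar D]$. Define
$$A_{t_0}=se^{t_0},\qquad A_t=\frac{A_{t-1}}{\gamma_{\lfloor\log_2t\rfloor}\exp(t^{-3/2})},\qquad n_{t,k}=\Big\lfloor\frac{A_t\chi_k(t)}{D_k}\Big\rfloor .$$
On day $t\ge t_0$, a cohort of $n_{t,k}$ fresh members of the third pool starts following $\pi_k$.

The factors $\exp(t^{-3/2})$ create a safety margin, and their product is bounded. Division by $D_k$ makes the costs of changing rules cancel to first order.

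The forecast of the cohorts' surplus is
$$\hat P_t=\sum_k\sum_{a<H_k}n_{t-a,k}\,\hat m_{k,a}.$$
Let $\hat P_t^{\rm old}$ be the same sum without the terms $a=0$. Before bidding on a day $t>2t_0$, the algorithm makes the following checks.

- If $\alpha A_t\ge\kappa N$, the phase ends. If also $\hat P^{\rm old}_t\ge2\alpha A_t$, the phase *succeeds*: the earlier cohorts become the reserve, with the bids prescribed for day $t$, and $S$ becomes $\kappa N$.
- Otherwise, if $\hat P_t<A_tt^{-3/2}/2$, the phase ends without success.

When the phase ends, everything outside the reserve returns to bid $0$.

**Lemma 4 (Growth).** *With probability at least $1-\delta/4$, the following holds if the phase starts from a valid certificate. It respects the ROI constraint, lasts at most $C(1+\ln(N/s))$ days, and ends with a valid certificate. On a regular instance, it succeeds within $L+C$ days.*

### 5.4 Optimization Subroutine

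Suppose that $u$ days remain. Set
$$T'=u+\lceil96/\rho^2\rceil,\qquad b(n)=2\sigma\sqrt{\ln(2QT')/n},\qquad F=2N/T'+\ln(8/\delta).$$
Here $F$ bounds the number of subcampaigns whose confidence intervals fail. Allowing such failures keeps $\ln N$ out of the radius $b$.

Earlier observations are discarded. In batches of $\lfloor\kappa N/2\rfloor$ subcampaigns, the subroutine first plays each nonzero bid until its count $n$ satisfies $b(n)\le\rho/8$. Meanwhile, reserve members outside the batch keep their bids.

After this warm-up, let $b_j(x)$ be the current radius. Let $\overline w_j,\underline w_j,\overline c_j$ be the empirical means plus or minus $b_j$, clipped to $[0,1]$, and let $\underline g_j=\underline w_j-\lambda\overline c_j$. All these quantities are $0$ at bid $0$. With $\Gamma=32/\rho^2$, each day we solve the following linear program over distributions $p_j$ on $X$:
$$\begin{aligned}\max\ &\sum_{j,x}p_j(x)\big(\overline w_j(x)+\Gamma b_j(x)\big)\\ \text{s.t. }&s+\sum_{j,x}p_j(x)\underline g_j(x)\ge2F+2,\qquad\sum_{j,x}p_j(x)\overline c_j(x)\le B-F.\end{aligned}\tag{2}$$
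An optimal vertex has at most $N+2$ nonzero entries, so at most two subcampaigns are fractional. These receive bid $0$, and the others receive their selected bids. If (2) is infeasible, all bids are $0$.

**Lemma 5 (Optimization).** *Suppose that the subroutine starts from a valid certificate $S\ge\kappa N$. With probability at least $1-\delta/8$, it violates no constraint and, on a viable instance, its total loss is at most $CN\sqrt{(u+2)\ln(u+2)}+Cu$.*

## 6 Theoretical Guarantees

### 6.1 Guaranteeing Safety at the Optimal Speed: SFE

**Theorem 2 (SFE safety and pseudo-regret).** *On every instance, the following hold with probability at least $1-\delta$.*

*(a) SFE never violates a constraint.*

*(b) If the instance is regular, the ramp-up lasts at most $L+C$ days, and the total loss is at most*
$$G^*\min\{T,L\}+C\big(N\sqrt{T\ln T}+T\big).$$

*(c) If the instance is only viable, (b) holds with $C\ln(N/s)$ in place of $L$.*

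Theorems 1 and 2 locate a sharp transition. On day $L-u$, the solvent runs of any policy contribute expected revenue at most $CNe^{-ru}$. From day $L+C$ on, SFE loses revenue only at the rate of Lemma 5, which does not involve $s$.

### 6.2 Guaranteeing a Constant Ramp-up with One Violation: SFE₁

The variant SFE₁ spends its first day on one large experiment. Let $\bar\Phi$ be the standard Gaussian tail, and set
$$\varsigma^2=2(\sigma_w^2+\lambda^2\sigma_c^2),\quad d=\frac\rho{2\varsigma},\quad\zeta=\frac d2+\frac{\ln(4Q/\rho)}d,\quad p=\bar\Phi(\zeta),\quad M=\lfloor\rho N/6\rfloor .$$
The experiment is skipped if $M<256(1+\varsigma^2)/(\delta p^2)$ or $pM/4\le s$.

Otherwise, $M$ members of the third pool receive independent uniform nonzero bids. Following the data fission technique [11], we draw independent $\xi_j\sim\mathcal N(0,\varsigma^2/2)$ and form $Y_j^\pm=\tilde g_j\pm\xi_j$. We keep the subcampaigns with $Y_j^+>\varsigma\zeta$. If their values $Y_j^-$ sum to at least $pM/2$, they become the reserve, with the same bids and $S=pM/4$. If not, the algorithm halts.

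Unless it has halted, SFE₁ continues from Line 4 of Algorithm 1.

**Theorem 3 (SFE₁ safety and pseudo-regret).** *On every instance, with probability at least $1-\delta$, SFE₁ violates no constraint after day $1$ and, if the instance is viable, its ramp-up lasts at most $C$ days and its total loss is at most $C(N\sqrt{T\ln T}+T)$.*

### 6.3 The Price of Safety and the Value of Tolerance

**Corollary 1 (Pseudo-regret/safety tradeoff).** *Let $\eta\in(0,1]$. There is a polynomial-time policy that is $\eta$-safe on every instance and, on every regular instance, satisfies*
$$R_T\le(1-\eta)G^*\min\{T,L\}+C(N\sqrt T+T)\,\mathrm{polylog}(T/\eta).$$
*No policy that is $\eta$-safe on the relabelings of that instance has average pseudo-regret below $(1-\eta)G^*\min\{T,L\}-CN$.*

Fix $\eta<1$, $\epsilon>0$ and the parameters hidden in $C$. The ratio of the two bounds tends to $1$ whenever $s\le N^{1-\epsilon}$, $T\to\infty$ and $T\le(\ln N)^{2-\epsilon}$.

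**Corollary 2 (Tolerances).** *Replace $\lambda$ by $\lambda-\psi>0$ and $\beta$ by $\beta+\phi$, with $\psi,\phi\ge0$. Suppose that the instance is regular for both targets and that $s+\psi c_0\le N$. Then Theorems 1 and 2 hold for the relaxed problem with*
$$L_\psi=\frac{\ln\big(N/(s+\psi c_0)\big)}{r_\psi},\qquad r_\psi\ge r+\psi/C,$$
*and $L_\psi$ does not depend on $\phi$.*

For example, suppose there is one nonzero bid, of cost $1/2$. Its revenue is $1$ on a quarter of the subcampaigns and $0$ on the rest, and $B=N/8$. The optimum has ROI $2$ on these subcampaigns, so the ROI constraint is inactive.

As the noise tends to zero, one observation reveals the type. For $\lambda=1$, $f(z)$ then tends to $-\frac14+\frac z{8(1-z)}$, which gives a daily growth factor of $3/2$. For $\lambda=0.8$, the factor is $2$. This relaxation leaves the optimum unchanged, yet it shortens $L$ by more than 40%. It gives a mechanism for the kind of effect observed in Experiment #3 of [4].

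## 7 Conclusions and Future Works

In a large campaign, a daily ROI constraint imposes a delay of $\ln(N/s)/r$ days, where $r$ is the best rate of return on learning. No safe policy can shorten this delay by more than a constant, an algorithm can attain it without knowing the instance, and one violation removes it.

Several questions remain. Our constants are polynomial but large, and we have not evaluated the algorithm experimentally. The delay is sharp regardless of the horizon, but we do not claim that the $N\sqrt T+T$ terms, which dominate for long horizons, are instance-optimal. It would also be useful to treat features that distinguish subcampaigns in advance, and campaigns in which several constraints are tight from the start.

## A Omitted Proofs

We use three standard facts.

- *Hoeffding's inequality* [9]. Consider a sum of $n$ independent variables, or of $n$ draws without replacement from a list, each lying in an interval of length $b$. It exceeds its mean by $v$ with probability at most $e^{-2v^2/(nb^2)}$.
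- *Gaussian concentration* [2]. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $v$ with probability at most $e^{-v^2/(2b^2)}$.
- *Negative correlation.* If the same experiment is run with independent noise on subcampaigns drawn without replacement, the outcomes have nonpositive covariances. The variance of their sum is thus at most the sum of their second moments.

The notation $O(\cdot)$ hides factors $C$.

### A.1 Proofs Omitted from Section 4

**Proof of Lemma 1.** Every rule has $m_0\le-\rho$. Hence $f(z)\le-\rho+z/(1-z)$ and $f(\rho/2)<0$.

For a screened subcampaign, let $\mathrm{err}_j=\max_x|\hat g_j(x)-g_j(x)|$. The Gaussian maximal inequality gives
$$\mathbb E\,\mathrm{err}_j\le\sigma\sqrt{2\ln(2Q)/h}\le\rho/16.\tag{3}$$
Since $g_j(\hat x_j)\ge\max_xg_j(x)-2\,\mathrm{err}_j$, the rule that screens and then keeps $\hat x_j$ earns at least $\rho/2$ per day after screening. Therefore
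$$f(\bar\gamma)\ge-Qh+\frac{\bar\gamma^{Qh}\rho}{2(1-\bar\gamma)}\ge-Qh+\tfrac78\cdot4Qh>0.$$
The function $f$ is $(1-\bar\gamma)^{-2}$-Lipschitz on $(0,\bar\gamma]$, so it has a zero $\gamma\in[\rho/2,\bar\gamma]$.

We next show that
$$\frac{f(z)+\rho}z=\sup_\pi\Big[\frac{m_0+\rho}z+\sum_{a\ge1}z^{a-1}m_a\Big]$$
is nondecreasing. Let $z<z'$. Modify $\pi$ so that, before each age $a\ge2$, it stops permanently with probability $1-z/z'$. The sum for the modified rule at $z'$ equals the sum for $\pi$ at $z$. The first term does not decrease, because $m_0+\rho\le0$.

Comparing with $z=\gamma$ gives $f(z)\ge\rho(z-\gamma)/\gamma$ for $z>\gamma$, and the reverse inequality for $z<\gamma$.

Finally, the denominators in $\Lambda(z)$ lie in $[\rho,1/(1-z)]$, because the first bid has expected cost at least $\rho$. Thus $\Lambda(z)-\lambda$ has the sign of $f(z)$. ∎

**Proof of Theorem 1.** We value each subcampaign at its optimal discounted surplus, and show that the total value grows by essentially a factor $1/\gamma$ per day at most.

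*Step 1: comparison with independent sampling.* Number the subcampaigns in order of opening. Unopened subcampaigns have produced no data. We may therefore generate the run by giving the $i$-th opened subcampaign the $i$-th entry $\theta_i$ of a uniformly random ordering of the instance.

Let $\mathbb P_0$ be the law under which the $\theta_i$ are instead independent and uniform. Suppose that an event $\mathcal E$ depends only on $\theta_1,\dots,\theta_M$, the noise and the policy's randomness. Then
$$\mathbb P(\mathcal E)\le\prod_{i<M}(1-i/N)^{-1}\,\mathbb P_0(\mathcal E)\le e^{M^2/N}\,\mathbb P_0(\mathcal E),\tag{4}$$
where we used $\int_0^v-\ln(1-x)\,dx\le v^2$ for $v\in[0,1]$.

*Step 2: the value of the campaign.* For a history $\omega$ of one subcampaign, let $U(\omega)$ be the optimal expected $\gamma$-discounted future surplus. The expectation is under the posterior obtained from the uniform prior, and bid $0$ is always allowed. Then $0\le U\le1/(1-\gamma)$. Also $U(\emptyset)=0$, since any strategy waits and then follows a rule, and $f(\gamma)=0$. For every bid $x$, with $\omega'$ the resulting history, Bellman's inequality gives
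$$\mathbb E_0[g(x)+\gamma U(\omega')\mid\omega]\le U(\omega).$$

Let $W_t$ be the sum of $U$ over all subcampaigns before day $t$. Under $\mathbb P_0$ the likelihood factorizes, so the $\theta_i$ remain independent given the past. Hence $P_t+\gamma W_{t+1}$ and $P_t$ are sums of $M_t$ conditionally independent terms, each in an interval of length $2/(1-\gamma)$. Their conditional means are at most $W_t$ and $W_t-\rho(M_t-M_{t-1})$, respectively.

Fix $y\ge1$ and define
$$e_t=\frac2{1-\gamma}\sqrt{M_t\big(M_t^2/N+y+\ln(6t^2M_t^2)\big)},$$
with $e_t=0$ if $M_t=0$. Apply Hoeffding's inequality on each event $\{M_t=M\}$, transfer the bound by (4), and sum over $t$ and $M$. With $\mathbb P$-probability at least $1-e^{-y}$, for all $t$,
$$P_t+\gamma W_{t+1}\le W_t+e_t,\qquad P_t+\rho(M_t-M_{t-1})\le W_t+e_t.\tag{5}$$

*Step 3: no large jumps.* Suppose $M_{t-1}\le\rho N/4$, and condition on the past and on $\theta_1,\dots,\theta_{M_{t-1}}$. Every nonzero bid has average surplus at most $-3\rho/4$ on the remaining entries.

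Let $v=y+\ln(2Qt^2)$. If $n$ new subcampaigns receive a given bid, then with probability at least $1-e^{-v}$ their total surplus is at most
$$-3\rho n/4+\sqrt{2nv}\le-\rho n/2+2v/\rho.$$
Sum over bids and days. With probability at least $1-e^{-y}$, whenever $M_{t-1}\le\rho N/4$,
$$P_t\le M_{t-1}-\tfrac\rho2(M_t-M_{t-1})+C(y+t).\tag{6}$$

*Step 4: the recursion.* Assume (5) and (6), and consider only days through which the run is solvent. Let $K_t=\sum_{u\le t}(s+P_u)\ge0$ and $V_t=W_t+K_{t-1}$. By (5), both $\gamma V_{t+1}$ and $\rho(M_t-M_{t-1})$ are at most $V_t+s+e_t$.

For $J\ge1$ to be chosen, define
$$Z_0=J(s+y),\qquad Z_t=Z_{t-1}/\gamma+s+e_t.$$
By induction, $V_t\le Z_{t-1}/\gamma$ and $M_t-M_{t-1}\le Z_t/\rho$. Since $Z_t\ge Z_{t-1}/\gamma$ and $Z_0\ge2$, we get $M_t\le CZ_t$ and $t\le C\ln Z_{t-1}$.

We also have $M_t\le CZ_{t-1}$. If $M_{t-1}>\rho N/4$, this follows from $M_t\le N$. Otherwise it follows from (6), because solvency gives $P_t\ge-s-K_{t-1}\ge-s-Z_{t-1}/\gamma$.

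Substituting these bounds into $e_t$ yields
$$Z_t\le\frac{Z_{t-1}}\gamma(1+\epsilon_{t-1}),\qquad\epsilon_u=C\Big[\Big(\frac{Z_u}N\Big)^{1/2}+\Big(\frac{s+y}{Z_u}\Big)^{1/4}\Big],$$
where $C$ does not depend on $J$. Over the indices with $Z_u\le N/J$, both terms are dominated by geometric series, so $\sum\epsilon_u\le CJ^{-1/4}$. Choose $J\le C$ so that this sum is at most $1$.

Then $Z_u\le eJ(s+y)\gamma^{-u}$ up to and including the first index with $Z_u>N/J$. If that index $u$ is at most $t$, use $M_t\le N\le JZ_u$. Otherwise use $M_t\le CZ_t$. In both cases $M_t\le C(s+y)\gamma^{-t}$. Thus
$$\mathbb P\big(\text{solvent through }t,\ M_t>C(s+y)\gamma^{-t}\big)\le2e^{-y}.$$
Integrating over $y$ proves the first claim.

*Step 5: regret.* The loss is nonnegative on a feasible day and at least $-N$ on any day. If no violation occurs through day $t$, the loss on that day is at least $G^*-M_t$. This event has probability at least $1-\eta$. Hence the average pseudo-regret is at least
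$$\sum_{t\le\min\{T,L\}}\big((1-\eta)G^*-Cse^{rt}\big)-\eta N\ \ge\ (1-\eta)G^*\min\{T,L\}-CN.\qquad∎$$

### A.2 Proofs Omitted from Section 5

**Choice of the parameters.** Choose $J_0\ge4/\rho$ with $\sum_{i\ge0}2\exp(-\rho^22^iJ_0/8)\le\delta/8$.

Let $\bar n_t\le\exp(C\ln^2t)$ be the total number of scouts at scales $k\ge k_0$ with $2^k\le4t$. These include all scouts opened by day $t$ of the growth phase. For a sufficiently large $t_0\le C$, we have $\bar\gamma^{-1/2}\le A_t/A_{t-1}\le2/\rho$, and hence $A_t\ge s\bar\gamma^{-t/2}$. Enlarging $t_0$, we obtain for all $t\ge t_0$
$$A_t\ge t^8\bar n_t/\delta,\qquad H_k\le\min\{\sqrt t,2^{k-2}\}\quad(k_0\le k\le\log_24t).\tag{7}$$
The proof of Lemma 4 also requires $t_0$ to exceed finitely many constants that do not depend on $t_0$.

The doubling steps open at most $2(J_0\kappa N+1)$ subcampaigns. On every day reached by the growth phase, $A_t\le2\kappa N/(\rho\alpha)$, so that phase opens at most $C\kappa N$ subcampaigns. Choose $\kappa=1/C\le\rho$ so that $A_t\le N$ on those days and at most $\rho N/6$ members of each pool are used. The ramp-up then always respects the budget.

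We regard all noise as drawn in advance. The events below are therefore defined whether or not the corresponding step is executed.

**Proof of Lemma 2.** At most $\lfloor S\rfloor$ subcampaigns are screened at once, and each has surplus at least $-1$. This gives the ROI constraint. A step has at most $2J_0+2$ batches, each lasting at most $Qh$ days.

The block sizes $M$ are deterministic, start at $J_0$ or more, and at least double. Each block is a uniform sample without replacement. By (3) and Gaussian concentration with Lipschitz constant $\sigma\sqrt{M/h}$, we have $\sum_j\mathrm{err}_j\le\rho M/8$ except with probability $e^{-M}$. An accepted block then has surplus at least $\rho M/2\ge2S$.

On a viable instance, Hoeffding's inequality gives $\sum_j\max_xg_j(x)\ge3\rho M/4$ except with probability $e^{-\rho^2M/8}$. In that case $\sum_j\hat g_j(\hat x_j)\ge5\rho M/8$, and the block is accepted. A union bound over blocks completes the proof. ∎

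**Proof of Lemma 3.** The mean of $\hat q(\nu)$ is
$$q(\nu)=\frac1N\sum_jg_j(x_a)\prod_{i<a}\mathbb P_j(o_i\mid x_i).$$
Summing $q$ over the nodes of depth $a$ consistent with a tree rule $\pi$ gives $m_a(\pi)$.

The variance of $\hat q(\nu)$ is at most $Q^{2H_k}(1+\sigma^2)/n_k$. By Chebyshev's inequality, all nodes satisfy $|\hat q-q|\le\varepsilon/|\mathcal T|$ except with probability $\delta2^{-k}/8$. Then $\sum_a|\hat m_a(\pi)-m_a(\pi)|\le\varepsilon$ for all tree rules simultaneously, which proves (a).

For (b), we approximate an arbitrary rule $\pi$ using only cells. On seeing the cell of a revenue observation, feed $\pi$ a draw from $\mathcal N(0,\sigma_w^2)$ conditioned on that cell. Treat costs in the same way.

For $\mu\in[0,1]$, the likelihood ratio between $\mathcal N(\mu,\sigma_w^2)$ and $\mathcal N(0,\sigma_w^2)$ varies by a factor at most $e^{\varepsilon/\sigma_w^2}$ on a bounded cell. The two tails have mass at most $(1+\sigma)\varepsilon$. Each simulated observation is thus within $C\varepsilon$ of a real one in total variation, and $m_a$ changes by at most $Ca\varepsilon$.

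For $z\le\bar\gamma$, truncation at age $H_k$ changes the discounted value by at most $C\varepsilon$. The resulting rule is a mixture of tree rules. Hence $|\hat f-f|\le C\varepsilon$ on $(0,\bar\gamma]$.

A grid point next to $\gamma$ has $|\hat f|\le C\varepsilon$. It follows that $|\hat f(\gamma_k)|\le C\varepsilon$ and $|f(\gamma_k)|\le C\varepsilon$. Lemma 1 then gives $|\gamma_k-\gamma|\le C\varepsilon$.

Finally,
$$\sum_aa\gamma_k^a\hat m_{k,a}=\sum_{i\ge1}\ \sum_{a\ge i}\gamma_k^a\hat m_{k,a}.$$
Every inner sum is nonnegative, since otherwise truncating $\pi_k$ at age $i$ would improve it. The first inner sum equals $\hat f(\gamma_k)-\hat m_{k,0}\ge\rho-C\varepsilon$. ∎

**Proof of Lemma 4.** *The initial days.* We have $A_{2t_0}\le s(2e/\rho)^{t_0}$. Through day $2t_0$, the phase opens at most
$$(4t_0/\rho)A_{2t_0}\le s(5/\rho)^{2t_0}\le S$$
subcampaigns, so the reserve covers them. Also $A_{2t_0}\le S<\kappa N$, so the stopping level has not yet been reached.

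Now let $t>2t_0$ and $\mathcal K=\{k:t/4<2^k<2t\}$. By (7), every cohort with a nonzero bid on day $t$ has age at most $\sqrt t$ and uses a scale in $\mathcal K$. This set has at most three elements. Each is at least $k_0$ and satisfies $4^{-k}\le16/t^2$.

*The forecast is accurate.* Condition on the identities and data of the $\bar n_t$ scouts. This fixes all cohort sizes and rules through day $t$. Each cohort is then a uniform sample from the remaining subcampaigns. Their distribution is within $\bar n_t/N\le t^{-2}$ of the original one in total variation.

On the event of Lemma 3(a), each member's expected surplus is within $18/t^2$ of its forecast. The cohorts contain at most $CA_t$ members in total. The standard deviation of their total surplus is at most
$$\sum_{u\le t}\sum_k\sqrt{n_{u,k}}\le C\sqrt{A_t}.$$
By Chebyshev's inequality and (7), a deviation above $A_t/t^2$ has probability at most $C\delta/t^4$. The same argument applies to the old cohorts alone.

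Sum over $t$ and include the event of Lemma 3. With probability at least $1-\delta/4$, both $\hat P_t$ and $\hat P^{\rm old}_t$ are always within $CA_t/t^2$ of the true values.

*Safety.* A day is played only if $\hat P_t\ge A_tt^{-3/2}/2$. For large $t_0$, this covers the forecast error and the at most $\bar n_t\le A_t/t^2$ scouts. If the phase succeeds, the new reserve has surplus at least
$$2\alpha A_t-CA_t/t^2\ge\alpha A_t\ge\kappa N.$$
The bound $A_t\ge s\bar\gamma^{-t/2}$ gives the duration on an arbitrary instance.

*The checks pass on a regular instance.* Fix $k\in\mathcal K$ and write $b_a=\gamma_k^a\hat m_{k,a}$. By Lemma 3, $D_k$ is not clipped, and
$$\sum_ab_a=O(t^{-2}),\qquad\sum_aab_a=D_k,\qquad\sum_aa^2|b_a|\le C.$$
The estimates of $\gamma$ at the scales in $\mathcal K$ agree up to $O(t^{-2})$. Therefore, for $a\le\sqrt t$,
$$\frac{A_{t-a}}{A_t}=\prod_{u=t-a+1}^t\gamma_{\lfloor\log_2u\rfloor}\exp(u^{-3/2})=\gamma_k^a\big(1+at^{-3/2}+O(a^2/t^2)\big).$$
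Since $\chi'$ is Lipschitz, we also have $\chi_k'(t)=O(1/t)$ and
$$\chi_k(t-a)=\chi_k(t)-a\chi_k'(t)+O(a^2/t^2).$$
Multiplying the two expansions and summing over $a$ gives
$$\sum_a\frac{A_{t-a}\chi_k(t-a)}{D_k}\,\hat m_{k,a}=A_t\big(t^{-3/2}\chi_k(t)-\chi_k'(t)+O(t^{-2})\big).$$
Over $k\in\mathcal K$, the weights $\chi_k(t)$ sum to $1$ and their derivatives sum to $0$. Rounding the cohort sizes changes the forecast by at most $6\sqrt t\le A_t/t^2$. Hence
$$\hat P_t=A_t\big(t^{-3/2}+O(t^{-2})\big)\ge A_tt^{-3/2}/2,$$
and the phase does not end early.

The new cohorts planned for the last day have at least $A_t/\bar D-2$ members, each with forecast at most $-3\rho/4$. Removing them leaves
$$\hat P^{\rm old}_t\ge\tfrac{3\rho}4\big(A_t/\bar D-2\big)\ge2\alpha A_t,$$
so the phase succeeds.

*Duration.* By Lemma 3(b),
$$A_t\ge se^{t_0}\gamma^{-(t-t_0)}\exp\Big(-\sum_{u>t_0}\big(u^{-3/2}+Cu^{-2}\big)\Big)\ge se^{r(t-t_0)}.$$
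Since $A_t\le N$ on every day reached, the phase ends by day $t_0+L$. ∎

**Proof of Lemma 5.** Changing one bid lowers the surplus by at most $2$, so the warm-up respects the ROI constraint. It uses at most $\rho N/6+\kappa N/2\le B$ nonzero bids at a time. It lasts at most $C\ln T'$ days.

Call a subcampaign *bad* if, for some bid and some $n\le T'$, the mean of the first $n$ revenue or cost samples is off by more than $b(n)$. Subcampaigns are bad independently, each with probability at most $4QT'(2QT')^{-2}\le1/T'$. By the exponential Markov inequality, more than $F$ are bad with probability at most $e^{2N/T'-F}=\delta/8$. Assume that at most $F$ are bad.

For the other subcampaigns,
$$w\le\overline w\le w+2b,\qquad c\le\overline c\le c+2b,\qquad g-4b\le\underline g\le g.$$
For a bad subcampaign, the three errors are at most $1$, $1$ and $2$. Dropping the fractional subcampaigns lowers $\sum\underline g$ by at most $2$ and does not increase $\sum\overline c$. The margins in (2) therefore guarantee both true constraints.

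Now let the instance be viable. Let $p^\circ_j$ put weight $\rho/2$ on a maximizer of $g_j$ and the remaining weight on bid $0$. Then
$$\sum p^\circ\overline c\le\rho N/2,\qquad\sum p^\circ\underline g\ge\rho^2N/4-F.$$
Since $T'\ge96/\rho^2$ and $N\ge C$, we have $3F+2\le Y$, where $Y=\rho^2N/8$. Thus $p^\circ$ satisfies both constraints of (2) with slack at least $Y$.

Let $x^*$ solve (1), and put $\Delta=\sum_jb_j(x_j^*)$. The vector $x^*$ violates each constraint of (2) by at most $V=4\Delta+4F+2$. Its objective in (2) is at least
$$G^*-F+\Gamma\Delta\ge G^*+NV/Y-C(F+1).$$
The mixture with weight $Y/(Y+V)$ on $x^*$ and the rest on $p^\circ$ is feasible. Because $G^*\le N$, its objective is at least $G^*-C(F+1)$.

Dropping the fractional subcampaigns costs at most $C$. The daily loss is therefore at most
$$C(F+1)+(2+\Gamma)\sum_jb_j(x_{j,t}).$$
For each $j$, the radii of the bids played sum to at most $4\sigma\sqrt{QT'\ln(2QT')}$. Moreover, $T'(F+1)\le2N+CT'$. Adding the warm-up proves the bound. ∎

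### A.3 Proofs Omitted from Section 6

**Proof of Theorem 2.** Work on the events of Lemmas 2, 4 and 5. The initial certificate is valid, and every step preserves validity. This gives (a).

Line 2 performs at most $Ct_0$ doubling steps, so it takes at most $C$ days. On a regular instance, Line 3 is either unnecessary or succeeds within $L+C$ days, and Line 4 is empty. On a viable instance, Lines 3 and 4 take at most $C(1+\ln(N/s))$ days. Each day of the ramp-up loses at most $G^*\le N$, and Lemma 5 bounds the remaining loss. ∎

**Proof of Theorem 3.** Since $\zeta\le C$, we have $p\ge e^{-C}$. If the experiment is skipped, then $\ln(N/s)\le C$, and Lemmas 2 and 5 give the result.

Otherwise, the experiment respects the budget. Given a subcampaign and a bid of surplus $g$, the variables $Y^+$ and $Y^-$ are independent with law $\mathcal N(g,\varsigma^2)$. The sum of $Y_j^--g_j$ over the kept subcampaigns therefore has mean zero and variance at most $\varsigma^2M$. By Chebyshev's inequality, it exceeds $pM/4$ with probability at most $\delta/16$. Outside this event, an accepted certificate is valid.

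On a viable instance, a random subcampaign with a random nonzero bid satisfies $\mathbb E[g\,\mathbf 1\{g\ge\rho/2\}]\ge\rho/(2Q)$. If $g\le0$, it is kept with probability at most $p$. If $g\ge\rho/2$, it is kept with probability at least
$$\bar\Phi(\zeta-d)\ge e^{\zeta d-d^2/2}\,\bar\Phi(\zeta)=4Qp/\rho.$$
Consequently, $\mathbb E[Y^-\mathbf 1\{\text{kept}\}]\ge2p-p=p$.

The test statistic thus has mean at least $pM$ and variance at most $(1+\varsigma^2)M$. The test fails with probability at most $\delta/64$. From $S=pM/4$, at most $C$ doubling steps reach $\kappa N$. Lemmas 2 and 5 complete the proof. ∎

**Proof of Corollary 1.** Set $\delta=\eta/T^2$. Run SFE₁ with probability $\eta(1-1/T)$ and SFE otherwise. The expected number of violations is at most $\eta(1-1/T)+\delta T=\eta$.

The failure event adds at most $\delta NT\le N$ to the regret. The excess probability $\eta/T$ of choosing SFE adds at most another $N$. Theorems 2 and 3 give the upper bound, and Theorem 1 gives the lower bound. ∎

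**Proof of Corollary 2.** The relaxed problem has initial surplus $s+\psi c_0$, and its function $f_\psi$ does not involve the budget. Every rule has discounted cost at least $\rho$, so
$$f_\psi(\gamma)\ge f(\gamma)+\psi\rho=\psi\rho.$$
By Lemma 1 and the Lipschitz bound in its proof, the zero $\gamma_\psi$ of $f_\psi$ satisfies $\gamma-\gamma_\psi\ge\psi\rho(1-\bar\gamma)^2$. Hence $r_\psi-r=\ln(\gamma/\gamma_\psi)\ge\psi/C$. ∎

## B Running Time

At every scale that is used, $|\mathcal T|\le n_k\le N$, and the grid has at most $N$ points. Backward induction computes $\hat f(z)$ and a maximizing rule in time linear in $|\mathcal T|$. Program (2) has $NQ$ variables and $N+2$ constraints besides nonnegativity. Each day therefore requires polynomially many arithmetic operations and at most one linear program. This is consistent with the inapproximability theorem of [4], since our guarantee allows an additive loss of $C$ per day.
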